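# A Short Proof of Exact Recovery via Lifted Atomic Norm Minimization from Randomly Coded Fourier Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Valiulahi, Masouros and Petropulu on lifted atomic norm minimization (LANM) for integrated sensing and communication (ISAC). The theorem is false as printed. We give counterexamples, followed by a short proof of a corrected statement for the model that the original proof analyzes. That model has $(4L+1)^4$ Fourier samples, coded by independent isotropic vectors in $\mathbb C^T$ with coherence $\mu$. For $K$ targets separated by $10/L$, with independent uniformly random symbol vectors, LANM is exact with probability $1-\delta$ once $L^4\ge C\mu KT\log(10\mu KT/\delta)$. This is the announced bound except for the factor $\mu$ inside the logarithm, which we show cannot be deleted. The proof writes the error of the dual polynomial as a single term and removes the inverse Gram matrix from that term by convexity.

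## I. Introduction

An ISAC receiver without pilots must locate the targets and decode the data from the same echoes. Atomic norm minimization suits this task because it does not confine the target parameters to a grid. The authors in [2] proved exact recovery of separated sources by interpolating their signs with a low-pass kernel and its derivatives. The work in [3] extended this construction to random samples and random signs.

Unknown waveforms can be handled by lifting. In one dimension, the author in [4] recovered $K$ sources sharing a waveform from a random $T$-dimensional subspace. The guarantee uses $4M+1$ samples with $M\gtrsim\mu K^2T^2\log^2(M/\delta)$. The closest result to ours is [5], also one-dimensional, which allows distinct random waveforms and requires
$$M\gtrsim\mu KT\log(MKT/\delta)\log^2(MT/\delta).$$
Delay-Doppler pairs were treated in [6]. A golfing construction that avoids random signs in the non-blind problem was given in [7].

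The authors in [1] adapted the argument of [4] to four parameters per target. Their Theorem 1 asserts exact recovery when
$$L^4\ge C\mu KT\log(10KT/\delta).\tag{1}$$
The argument follows the pattern of [3]–[5]. It splits the error of the dual polynomial into two terms, estimates the perturbation of an inverse matrix, and repeats the concentration bounds for the derivatives.

We do not prove the printed statement, because it is false (Proposition 1). It concerns an echo model with $L$ observations, whereas its proof concerns a Fourier model with about $L^4$ observations. We prove the theorem for the Fourier model, under Assumptions 1–3 below and with $\mu$ inserted in the logarithm. We claim no guarantee for the echo model.

Two observations shorten the proof.

1. After its own interpolant is subtracted, the dual polynomial equals $Y(x)\Gamma^{-1}s$. Here $Y(x)$ is a sum of independent matrices and has mean zero, $\Gamma$ is the Gram matrix, and $s$ contains the symbols.
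2. A contraction is an average of two unitary matrices. Inside a convex function, $\Gamma^{-1}s$ can therefore be replaced by a uniform vector on a sphere, independent of $Y$.

No perturbation bound for $\Gamma^{-1}$ is then needed, and no concentration bound for the derivatives or the symbols. Only one logarithmic factor appears. The four-dimensional interpolation estimates, whose proof is omitted in [1], follow from one tail bound.

Several ingredients are borrowed. The certificate has the form used in [2]–[5], with a higher power of the kernel. On a grid, the product of a centered matrix, an inverse Gram matrix and random signs appears in [8]. There it is handled by Talagrand's inequality, giving a single logarithm under an additional lower bound on the sample size. Lemma 2 combines the classical comparison of random signs with Gaussians [9, Sec. 4.2] and an elementary matrix case of the Russo–Dye theorem [10]. We have not seen this combination applied to dual certificates.

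Throughout, $\|\cdot\|_2$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $(\cdot)^H$ is the conjugate transpose. For a function, $\|P\|_\infty=\sup_x\|P(x)\|_2$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. The letter $\kappa$ denotes a positive absolute constant that may change between lines.

## II. System Model and Problem Formulation

In the *echo model* of [1], there are $N_t$ transmit antennas, $N_r$ receive antennas and $K<N_t$ targets. Antenna $r$ receives
$$y_r(t)=\sum_{k=1}^{K}\sum_{l=0}^{N_t-1}\alpha_ke^{i2\pi rN_t\phi_k}e^{i2\pi l\theta_k}x_k(t-\bar\tau_k)e^{i2\pi\bar v_kt}.\tag{2}$$
The samples of $x_k$ are $Dh_k$, where the coding matrix $D$ is known and $h_k\in\mathbb C^T$ is an unknown unit vector. Each antenna takes $\bar L$ samples, giving $L=\bar LN_r$ observations. The two angles and the normalized delay and Doppler shift form a point $\tau_k\in[0,1)^4$.

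The proof in [1] instead uses a weighted sum of independent matrices $d_nd_n^He^{-i2\pi n^T\tau}$, indexed by the $(4L+1)^4$ points of
$$\mathcal J=\{-2L,\dots,2L\}^4.$$
This kernel belongs to the *Fourier model*
$$y_n=\sum_{k=1}^K\alpha_ke^{-i2\pi n^T\tau_k}d_n^Hh_k,\qquad n\in\mathcal J,\tag{3}$$
which is the four-dimensional version of the model in [5]. We work with (3). The fixed phases of the amplitudes are absorbed into the $h_k$, so that $\alpha_k>0$.

Let $a(\tau)=(e^{i2\pi n^T\tau})_{n\in\mathcal J}$ and
$$U=\sum_{k=1}^K\alpha_kh_ka(\tau_k)^H.\tag{4}$$
Then $y=\mathcal X(U)$, where $[\mathcal X(V)]_n=d_n^HV_n$ and $V_n$ is the $n$-th column of $V$. The atoms are the matrices $ha(\tau)^H$ with $\|h\|_2=1$. The atomic norm $\|V\|_{\mathcal A}$ is the least total weight in a representation of $V$ as a positive combination of atoms. It is attained because the set of atoms is compact. The LANM problem is
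$$\min_V\|V\|_{\mathcal A}\quad\text{s.t.}\quad\mathcal X(V)=y.\tag{5}$$

## III. Conditions of Solvability of the LANM Problem

The theorem rests on three assumptions.

**Assumption 1.** The coding vectors $d_n\in\mathbb C^T$ are independent, $\mathbb E\,d_nd_n^H=I_T$, and every entry of $d_n$ has squared modulus at most $\mu$. In particular, $\mu\ge1$.

**Assumption 2.** The $h_k$ are uniform on the unit sphere of $\mathbb C^T$, independent of each other and of the coding vectors.

**Assumption 3.** The $\tau_k$ are fixed, and any two differ by at least $10/L$ in some coordinate, in wrap-around distance.

The first two are the assumptions of [1], with the distribution of the $h_k$ made explicit as in [5]. The separation $10/(N_tN_r-1)$ required in [1] implies Assumption 3 whenever $N_t\le\bar L$.

Some such link is needed, since $N_t$ does not occur in (3) and could otherwise be arbitrarily large. As two targets of unit amplitude merge, $\|U\|_{\mathcal A}$ tends to $\|h_1+h_2\|_2$. This is almost surely less than $2$, so no dual certificate for (4) can exist once they are close enough.

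**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider the Fourier model (3) under Assumptions 1–3, and let $0<\delta<1$. If*
$$L^4\ge C\mu KT\log\Big(\frac{10\mu KT}{\delta}\Big),\tag{6}$$
*then, with probability at least $1-\delta$, $U$ is the unique solution of (5), and (4) is its only decomposition attaining the atomic norm.*

The proof is in Section VI. If $\mu\le(10KT/\delta)^A$, then (1) with constant $(1+A)C$ implies (6). For bounded coherence we thus obtain the announced condition itself. The next proposition explains why the model and the logarithm were changed. It is not used in the proof of Theorem 1.

**Proposition 1.** *Let $C>0$ be arbitrary and $\delta=1/2$. Each of the following occurs for some instance satisfying (1) and Assumption 2.*

*(a) In the echo model (2), the assumptions of [1] hold and LANM always fails.*

*(b) With the steering vectors and assumptions of [1], LANM fails almost surely for every linear sampling operator with $L$ outputs that is independent of the symbols.*

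*(c) In the Fourier model (3), Assumptions 1–3 and the separation condition of [1] hold, and LANM fails with probability greater than $1/2$.*

The counterexamples are in Appendix D.

## IV. Optimality Conditions

We use the standard certificate criterion of [4], [5], proved for completeness in Appendix A.

**Proposition 2.** *Both uniqueness conclusions of Theorem 1 hold if the following two conditions are met.*

*1) Some polynomial $f(\tau)=\sum_{n\in\mathcal J}q_nd_ne^{i2\pi n^T\tau}$ satisfies $f(\tau_k)=h_k$ for all $k$, and $\|f(\tau)\|_2<1$ at all other points of $[0,1)^4$.*

*2) The map $(g_1,\dots,g_K)\mapsto\mathcal X\big(\sum_kg_ka(\tau_k)^H\big)$ is injective on $(\mathbb C^T)^K$.*

## V. Conclusion

For the Fourier model under Assumptions 1–3, LANM is exact with order $\mu KT\log(10\mu KT/\delta)$ samples. The probabilistic part of the proof consists of one identity, one convexity lemma and two applications of the matrix Bernstein inequality. A guarantee for a physical MIMO receiver would require changing both the echo model (2) and the sample count (1).

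## VI. Proof of Theorem 1

Taking $C\ge10^4$ ensures $L\ge10$. We rescale by $x=2L\tau$ and put
$$e_n(x)=e^{i\pi n^Tx/L},\qquad\xi_k=2L\tau_k,\qquad\Xi=\{\xi_1,\dots,\xi_K\}+2L\mathbb Z^4.$$
The points of $\Xi$, called nodes, are at least $20$ apart in the maximum norm. A *polynomial* means a combination of the $e_n$, $n\in\mathcal J$, with scalar or vector coefficients.

We quote two standard inequalities.

*Bernstein's polynomial inequality* [12, Ch. X]. Every polynomial $P$ satisfies
$$\|\partial_jP\|_\infty\le2\pi\|P\|_\infty,\qquad j=1,\dots,4.\tag{7}$$
The vector case follows by pairing with unit vectors.

*The matrix Bernstein inequality* [11, Thm. 1.6]. Let $X_n$ be independent $m_1\times m_2$ matrices. Suppose that every $\|X_n\|$, as well as $\|\sum_n\mathbb EX_nX_n^H\|$ and $\|\sum_n\mathbb EX_n^HX_n\|$, is at most $b$. Then
$$\mathbb P\Big\{\Big\|\sum_n(X_n-\mathbb EX_n)\Big\|\ge t\Big\}\le(m_1+m_2)e^{-t^2/(4b)},\qquad0<t\le1.\tag{8}$$
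This is the cited theorem applied to the centered summands, with norm bound $2b$ and variance bound $b$.

### A. Construction of the dual polynomial

Let $\partial_0$ be the identity, and collect values and gradients at the targets in
$$\mathcal HP=\big(\partial_jP(\xi_k)\big)_{0\le j\le4,\ 1\le k\le K}.$$
Put $v_n=\mathcal He_n\in\mathbb C^{5K}$. Its entries have modulus at most $2\pi$. The data to be interpolated form the vector $s\in\mathbb C^{5KT}$ with blocks $s_{0k}=h_k$ and $s_{jk}=0$ for $j\ge1$.

**Lemma 1.** *There are deterministic weights $0\le w_n\le(\pi/L)^4$ such that $\Phi=\sum_nw_nv_nv_n^H$ satisfies $\|\Phi-I\|\le1/4$. Moreover, the interpolation operator*
$$\mathcal Ib=\sum_nw_n(v_n^H\Phi^{-1}b)\,e_n,\qquad b\in\mathbb C^{5K},$$
*extended coordinatewise to vector data, has the following properties.*

*(a) $\|\mathcal Ib\|_\infty\le6\max_{j,k}|b_{jk}|$.*

*(b) If a polynomial $Q$ satisfies $\mathcal HQ=s$ and $\|Q-\mathcal Is\|_\infty\le10^{-3}$, then $\|Q(x)\|_2<1$ for all $x\notin\Xi$.*

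The proof is in Appendix B. Now define
$$\beta=\frac{\mu KT}{L^4},\qquad z_n=\sqrt{w_n}\,v_n\otimes d_n,\qquad\Gamma=\sum_nz_nz_n^H.$$
We have $\|z_n\|_2^2\lesssim\beta$ and $\mathbb E\Gamma=\Phi\otimes I_T$. Hence $\|\sum_n\mathbb E(z_nz_n^H)^2\|\lesssim\beta$. By (8) with $t=1/4$, the event $\mathcal E=\{\Gamma\succeq I/2\}$ satisfies
$$\mathbb P(\mathcal E^c)\le10KTe^{-\kappa/\beta}.\tag{9}$$
On $\mathcal E$, condition 2) of Proposition 2 holds. Indeed, if $(g_k)$ lies in the kernel, then padding it with zero derivative blocks gives a vector orthogonal to every $z_n$, and hence annihilated by $\Gamma$.

For $c\in\mathbb C^{5KT}$, the polynomial
$$Q_c=\sum_n\sqrt{w_n}\,(z_n^Hc)\,d_ne_n$$
has the form required in Proposition 2, and $\mathcal HQ_c=\Gamma c$. On $\mathcal E$, our certificate is $Q=Q_{\Gamma^{-1}s}$. By Lemma 1(b), it remains to show that $\|Q-\mathcal Is\|_\infty\le10^{-3}$ with high probability.

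### B. Certifying the bound away from the targets

Let $\rho_n=e_n-\mathcal Iv_n$ be the interpolation error of one exponential. Lemma 1(a) gives $\|\rho_n\|_\infty\le1+12\pi$. By linearity,
$$(Q_c-\mathcal I\mathcal HQ_c)(x)=Y(x)c,\qquad Y(x)=\sum_n\sqrt{w_n}\,\rho_n(x)\,d_nz_n^H.\tag{10}$$
This matrix has mean zero. Indeed, $\mathbb EY(x)=\big(\sum_nw_n\rho_n(x)v_n^H\big)\otimes I_T$, and for every $b\in\mathbb C^{5K}$,
$$\sum_nw_n(v_n^Hb)\rho_n=\sum_nw_n(v_n^Hb)e_n-\mathcal I\Phi b=0.$$
Define the seminorm $S(c)=\sup_x\|Y(x)c\|_2$, whose only randomness comes from the coding vectors. By (10), the quantity to be bounded is $S(\Gamma^{-1}s)$.

First consider a fixed $u$ with $\|u\|_2=3\sqrt K$. The summands $X_n=\sqrt{w_n}\rho_n(x)d_nz_n^Hu$ of $Y(x)u$ satisfy $\|X_n\|_2^2\lesssim(\beta/K)|z_n^Hu|^2$. Therefore
$$\|X_n\|_2\lesssim\beta,\qquad\sum_n\mathbb E\|X_n\|_2^2\lesssim\frac\beta K\,u^H(\mathbb E\Gamma)u\lesssim\beta.\tag{11}$$
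Let $\mathcal G$ be the grid of spacing $1/26$ in $[0,2L)^4$. By (7), every polynomial satisfies
$$\|P\|_\infty\le\max_{\mathcal G}\|P\|_2+\tfrac{8\pi}{52}\|P\|_\infty,$$
so that $\|P\|_\infty\le2\max_{\mathcal G}\|P\|_2$. Put $\epsilon=1/4000$. Applying (8) with $t=\epsilon/2$ at each grid point gives
$$\mathbb P\{S(u)>\epsilon\}\le(52L)^4(T+1)e^{-\kappa/\beta}.$$
By (11), we also always have $S(u)\lesssim|\mathcal J|\beta\lesssim\mu KT$. Since $L^4=\mu KT/\beta$, the convex function $\Psi(c)=\max\{S(c)/\epsilon-1,0\}$ satisfies
$$\mathbb E\Psi(u)\lesssim(\mu KT)^3\beta^{-1}e^{-\kappa/\beta}.\tag{12}$$

The following lemma, proved in Appendix C, transfers this estimate to $\Gamma^{-1}s$.

**Lemma 2.** *Let $u$ be uniform on the sphere of radius $3\sqrt K$ in $\mathbb C^{5KT}$. Under Assumption 2, every fixed convex function $\Psi:\mathbb C^{5KT}\to\mathbb R$ and every fixed square matrix $B$ with $\|B\|\le1$ satisfy*
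$$\mathbb E\Psi(Bs)\le\mathbb E\Psi(u).$$

Take this $u$ independent of the coding vectors. Condition on coding vectors for which $\mathcal E$ holds, and apply the lemma with $B=\Gamma^{-1}/2$. If $S(\Gamma^{-1}s)>10^{-3}=4\epsilon$, then $\Psi(Bs)>1$. By Markov's inequality, this has conditional probability at most $\mathbb E_u\Psi(u)$.

Now average over the coding vectors, use (12) for each value of $u$, and add (9). The total failure probability is
$$\lesssim KTe^{-\kappa/\beta}+(\mu KT)^3\beta^{-1}e^{-\kappa/\beta}\lesssim(\mu KT)^3e^{-\kappa/(2\beta)}.$$
Condition (6) says that $1/\beta\ge C\log(10\mu KT/\delta)$. For a sufficiently large absolute $C$, the failure probability is therefore at most $\delta$. ∎

## Appendix A: Proof of Proposition 2

Note that $q^H\mathcal X(ha(\tau)^H)=f(\tau)^Hh$. Suppose that $V=\sum_l\alpha_l'h_l'a(\tau_l')^H$ is feasible, with $\alpha_l'>0$, $\|h_l'\|_2=1$ and $\sum_l\alpha_l'\le\sum_k\alpha_k$. Then
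$$\sum_k\alpha_k=\operatorname{Re}q^Hy=\sum_l\alpha_l'\operatorname{Re}f(\tau_l')^Hh_l'\le\sum_l\alpha_l'\le\sum_k\alpha_k.$$
Equality forces each pair $(\tau_l',h_l')$ to be one of the pairs $(\tau_k,h_k)$. By condition 2), the total weight on that pair is $\alpha_k$. Thus $V=U$ and the decomposition is (4). ∎

## Appendix B: Proof of Lemma 1

*The kernel.* Let
$$g(t)=\frac{\sin(t/2)}{t/2}=\int_0^1\cos(rt/2)\,dr,\qquad F(x)=\prod_{j=1}^4g(x_j)^{12}.$$
Then $F(x)=\mathbb Ee^{i\omega^Tx}$, where $\omega$ is the sum of twelve independent uniform vectors in $[-\frac12,\frac12]^4$. This vector has mean zero, covariance $I$, and a continuous density $p\le1$ supported in $[-6,6]^4$. Consequently,
$$F(0)=1,\quad\nabla F(0)=0,\quad\nabla^2F(0)=-I,\quad|\partial^\nu F|\le6\ \text{ for }|\nu|\le3.\tag{13}$$
Euler's product for the sine gives $0\le g(t)\le e^{-t^2/24}$ for $|t|\le2\pi$. For larger $|t|$, we have $|g(t)|\le1/\pi$. Hence
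$$0\le F(x)\le1-\tfrac13\min\{1,\|x\|_2^2\}.\tag{14}$$

*The tail bound.* Call a node $\xi$ *adjacent* to $x$ if $\xi-x\in[-10,10)^4$. At most one node is adjacent to a given $x$. We claim that
$$\sum_{\xi\text{ not adjacent to }x}|\partial^\nu F(x-\xi)|\le\eta:=10^{-4},\qquad x\in\mathbb R^4,\ |\nu|\le3.\tag{15}$$
We have $|g(t)|\le2/|t|$. The integral formula and an integration by parts also give $|g^{(l)}(t)|\le2^{-l}\min\{1,4/|t|\}$. For $l\le3$, the product rule expands $(g^{12})^{(l)}$ into $12^l$ terms, each with at most three differentiated factors. Thus
$$|(g^{12})^{(l)}(t)|\le6^l\min\{1,\,8(2/|t|)^{12}\}.$$
Each cube $x+20m+[-10,10)^4$, $m\in\mathbb Z^4$, contains at most one node, and its $j$-th coordinate differs from $x_j$ by at least $20|m_j|-10$. Summing over $m\ne0$ bounds the left side of (15) by
$$6^3\big((1+2\sigma)^4-1\big),\qquad\sigma=8\sum_{l\ge1}(10l-5)^{-12}<4\cdot10^{-8}.$$
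This is less than $10^{-4}$.

*The weights and part (a).* Set $w_n=(\pi/L)^4p(\pi n/L)$. These weights vanish outside $\mathcal J$ because $6/\pi<2$. Poisson summation gives $\sum_nw_ne_n(x)=\sum_{m\in\mathbb Z^4}F(x+2Lm)$. For $c\in\mathbb C^{5K}$, it follows that
$$\sum_nw_n(v_n^Hc)e_n(x)=\sum_{k=1}^K\ \sum_{\xi\in\xi_k+2L\mathbb Z^4}\Big(c_{0k}F(x-\xi)-\sum_{j=1}^4c_{jk}\partial_jF(x-\xi)\Big).\tag{16}$$
Applying $\mathcal H$ to the left side gives $\Phi c$. On the right, by (13), the term $\xi=\xi_k$ contributes exactly $c_{jk}$ to entry $(j,k)$. By (15), the other terms contribute at most $5\eta\max_{j,k}|c_{jk}|$ in modulus.

Hence every absolute row sum of $\Phi-I$ is at most $5\eta$. Since $\Phi$ is Hermitian, $\|\Phi-I\|\le5\eta$. By the Neumann series, every absolute row sum of $\Phi^{-1}-I$ is at most $6\eta$.

Now take $c=\Phi^{-1}b$ in (16). Since $|F|\le1$ and $|\partial_jF|\le\mathbb E|\omega_j|\le1$,
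$$\|\mathcal Ib\|_\infty\le5(1+\eta)(1+6\eta)\max_{j,k}|b_{jk}|,$$
which proves (a).

*Part (b).* The polynomial $\mathcal Is$ has the form (16), with vector coefficients satisfying $\|c_{jk}-s_{jk}\|_2\le6\eta$. If no node is adjacent to $x$, then (15) gives $\|Q(x)\|_2\le6\eta+10^{-3}<1$.

Otherwise, let $\xi\in\xi_k+2L\mathbb Z^4$ be the adjacent node. On the cube of points to which $\xi$ is adjacent, put
$$E(x)=Q(x)-F(x-\xi)h_k.$$
This is the sum of three parts: the term of (16) at $\xi$ with coefficients $c-s$, the terms at the other nodes, and $Q-\mathcal Is$. Bounding them by (13), (15) and (7), respectively, gives
$$\|\partial^\nu E(x)\|_2\le5\cdot6\eta\cdot6+6\eta+4\pi^2\cdot10^{-3}<0.06,\qquad|\nu|\le2.$$
Since $\mathcal HQ=s$, both $E$ and its gradient vanish at $\xi$. Taylor's formula and $\|\cdot\|_1^2\le4\|\cdot\|_2^2$, together with the case $\nu=0$, yield
$$\|E(x)\|_2\le0.12\min\{1,\|x-\xi\|_2^2\}.$$
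By (14), $\|Q(x)\|_2\le F(x-\xi)+\|E(x)\|_2<1$ for $x\ne\xi$. ∎

## Appendix C: Proof of Lemma 2

Write $u=3\sqrt K\,\zeta/\|\zeta\|_2$, where $\zeta$ is a standard complex Gaussian vector with $5K$ blocks $\zeta_{jk}\in\mathbb C^T$. The directions of the blocks are uniform, and are independent of each other and of the block lengths. We may therefore take $h_k=u_{0k}/\|u_{0k}\|_2$. Then $\mathbb E[u\mid s]=\gamma s$, where $\gamma=\mathbb E\|u_{01}\|_2$.

The length $\|\zeta\|_2$ is independent of $u$, and $\|\zeta_{01}\|_2\ge\|\zeta_{01}\|_1/\sqrt T$. Hence
$$\gamma=3\sqrt K\,\frac{\mathbb E\|\zeta_{01}\|_2}{\mathbb E\|\zeta\|_2}\ge3\sqrt K\,\frac{\sqrt{\pi T}/2}{\sqrt{5KT}}>1.$$
Thus each singular value of $B/\gamma$ can be written as $\cos\theta=(e^{i\theta}+e^{-i\theta})/2$. The singular value decomposition gives $B/\gamma=(W_++W_-)/2$ with $W_\pm$ unitary. Jensen's inequality and the unitary invariance of $u$ yield
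$$\mathbb E\Psi(Bs)\le\mathbb E\Psi(Bu/\gamma)\le\tfrac12\mathbb E\Psi(W_+u)+\tfrac12\mathbb E\Psi(W_-u)=\mathbb E\Psi(u).\qquad∎$$

## Appendix D: Proof of Proposition 1

In (a) and (b), let $D$ have independent random signs as entries, so that $\mu=1$.

*(a)* Take $K=T=1$, $N_t=2$ and $\theta_1=1/2$, with $L$ large enough for (1). The sum over the transmit antennas in (2) is $1+e^{i\pi}=0$. Hence $y=0$, and LANM returns $0\ne U$.

*(b)* Take $K$ large and even, $N_t=\bar L=K+1$, $N_r=10$ and $T=11$. Let $\theta_k=(k-1)/K$, and set the other three parameters to zero. The separation is $1/K\ge10/(N_tN_r-1)$, and (1) holds because $L=10(K+1)$.

Up to phases, the steering vectors of [1, Eq. (3)] are the Vandermonde vectors $(e^{i2\pi l\theta_k})_{0\le l<N_t}$ tensored with a common nonzero vector. They are linearly independent, so for fixed amplitudes $U$ determines $h=(h_1,\dots,h_K)$.

Condition on the sampling operator. The map $h\mapsto y\in\mathbb R^{2L}$ is real analytic on a connected manifold of dimension $21K>2L$. Its rank is constant on an open set of full measure. By the constant rank theorem, it is locally a projection there, with fibers of positive dimension. At most one point of each fiber is recovered. By Fubini's theorem, the recovered points form a null set.

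*(c)* Take $T=1$ and $\alpha_k=1$, and put $m=CK\log(20K)$. Fix $K$ so large that $625m\cdot512/K^2<1/4$, and fix distinct targets. Let $L\to\infty$ with $N_t=\bar L$, so that both separation conditions eventually hold.

Set $\mu=L^4/m$, which gives equality in (1). Let $d_n=\sqrt\mu$ with probability $1/\mu$, and $d_n=0$ otherwise. Assumption 1 holds for large $L$. The observed set $\Omega=\{n:d_n\ne0\}$ has expected size $|\mathcal J|/\mu\le625m$.

Each $U_n$ is a sum of $K$ independent uniform phases. Thus $\mathbb E|U_n|^4\le2K^2$ and $\mathbb P\{|U_n|>K/4\}\le512/K^2$. Since $\Omega$ is independent of $U$, with probability at least $3/4$ we have $|U_n|\le K/4$ for all $n\in\Omega$.

Next, count the nontrivial relations $\sum_{n\in\Omega}\varepsilon_nn=0$ with $\varepsilon_n\in\{0,\pm1,\pm2\}$. Given the coefficients, the last frequency in a relation is determined by the others. The expected number of relations is therefore at most
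$$\sum_{j\ge1}\frac{4^j|\mathcal J|^{j-1}}{j!\,\mu^j}\le\frac{e^{2500m}}{|\mathcal J|}\longrightarrow0.$$

For large $L$, with probability greater than $1/2$, the bound on the $U_n$ holds and there is no relation. On this event, consider the classical Riesz product [12, Ch. V]
$$\Pi(\tau)=\frac K2\prod_{n\in\Omega}\Big(1+\frac4K\operatorname{Re}\big(U_ne^{i2\pi n^T\tau}\big)\Big)\ge0.$$
Expanding it shows that $\int\Pi=K/2$ and that its Fourier coefficient at each $n\in\Omega$ is $U_n$. Hence $V=\int\Pi(\tau)a(\tau)^H\,d\tau$ is feasible and $\|V\|_{\mathcal A}\le K/2$.

On the other hand, write $\mathcal Is=\sum_np_ne_n$. By Lemma 1(b) with $Q=\mathcal Is$, the functional $W\mapsto\operatorname{Re}\sum_n\bar p_nW_n$ is at most $1$ on every atom, and it equals $K$ at $U$. Thus $\|U\|_{\mathcal A}=K$, and $U$ does not solve (5). ∎
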